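\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\CS}{\mathrm{CS}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\TA}{\mathrm{TA}}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\CA}{\mathrm{CA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\wait}{\mathit{wait}}

\title{Improved approximation algorithms for car-sharing\\ with minimum total latency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the car-sharing problem $\CS_{lat}$, $n$ cars of equal speed must serve $2n$ requests, two per car. Every request has a pick-up and a drop-off location, travel times are symmetric and satisfy the triangle inequality, and the sum of the drop-off times is to be minimized. Luo and Spieksma gave a $5/3$-approximation for this problem, and a $3/2$-approximation for the special case in which the two locations of each request coincide. We give a deterministic $O(n^3)$-time $3/2$-approximation for arbitrary requests. It combines their match and assign algorithm with two new algorithms, which solve a relaxed assignment problem and repair its solution in different ways. We also consider the generalization with at most $an$ requests, where each car serves at most $a$ requests and may carry them together. For this problem we improve the ratio $a$ to $O(\sqrt a)$, and to $O(\log a)$ when the two locations of each request coincide.
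\end{abstract}

\section{Introduction}\label{sec:intro}

A fleet of $n$ cars has to serve $2n$ requests. Car $k$ starts at location $d_k$, and request $i$ asks for a ride from $s_i$ to $t_i$. The travel time $w(x,y)$ between two locations is the same for all cars. It is non-negative and symmetric, and it obeys the triangle inequality. Every car receives exactly two requests and may have both customers on board at once. Luo and Spieksma~\cite{LS20,LS22} study this model under two objectives.

\begin{itemize}
\item \textbf{Total travel time.} The problem $\CS_{sum}$ asks to minimize the sum of the lengths of the $n$ routes.
\item \textbf{Total latency.} The problem $\CS_{lat}$ asks to minimize the sum, over all customers, of the time at which the customer is dropped off.
\end{itemize}

The special cases with $s_i=t_i$ for all $i$ are called $\CS_{sum,s=t}$ and $\CS_{lat,s=t}$. This paper is about the latency objective. Besides $\CS_{lat}$, we treat the generalization $\CS_{lat}(a)$, in which there are at most $an$ requests and each car serves at most $a$ of them.

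\paragraph*{Motivation.}
Latency measures the service as the customers experience it. The known guarantees for it leave two natural questions. For two requests per car, the guarantee for rides with a destination is weaker than the guarantee for requests at a single point, and one may ask whether this loss is needed. For $a$ requests per car, the known guarantee comes from serving each customer on a separate trip from the starting point of the car. It therefore draws no benefit from sharing, and one may ask whether a ratio sublinear in $a$ is possible.

\paragraph*{Related Work.}
Bei and Zhang~\cite{BZ18} introduced $\CS_{sum}$ and proved the ratio $2.5$. Luo and Spieksma~\cite{LS20,LS22}, building on work of Goossens et al.~\cite{GPSW12} on the two-to-one assignment problem, take the better of a match and assign algorithm $\MA$ and a transportation algorithm $\TA$. They obtain the ratios $2$ for $\CS_{sum}$, $7/5$ for $\CS_{sum,s=t}$, $5/3$ for $\CS_{lat}$ and $3/2$ for $\CS_{lat,s=t}$, and they note that these problems are APX-hard. They also show that $\TA$ is an $a$-approximation for $\CS_{lat}(a)$. To our knowledge, $5/3$ and $a$ have remained the best ratios for $\CS_{lat}$ and $\CS_{lat}(a)$.

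Later work on larger capacities concerns total travel time. Luo et al.~\cite{LADG22} group the requests hierarchically. Zhao, Xiao and Su~\cite{ZXS26} obtain the ratio $O(\sqrt a)$ for every $a$ when there are exactly $an$ requests, and lose a further logarithmic factor when there are fewer. Passing directly from travel time to latency costs a factor $a$, so these results do not improve the ratio for $\CS_{lat}(a)$. Latency is well understood when there is no limit on the number of requests per vehicle. Constant ratios are known for one vehicle~\cite{BCC94}, for vehicles at several depots~\cite{CK04,PS15}, and for point-to-point requests served one at a time~\cite{DGKPS18}.

\paragraph*{Our results.}
Table~\ref{tab:results} lists our guarantees. The main one is a $3/2$-approximation for $\CS_{lat}$, which equals the ratio of Luo and Spieksma for $\CS_{lat,s=t}$ and has the same $O(n^3)$ running time as their algorithm.

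\begin{table}[ht]
\centering
\caption{Ratios for total latency, for cars of equal speed and symmetric travel times that satisfy the triangle inequality. In the last two rows $a\ge2$ is part of the input.}
\label{tab:results}
\medskip
\begin{tabular}{llcl}
\toprule
Problem & Requests & Previous~\cite{LS20,LS22} & This paper\\
\midrule
$\CS_{lat}$ & exactly $2n$ & $5/3$ & $3/2$ (Theorem~\ref{thm:main})\\
$\CS_{lat}(a)$ & at most $an$ & $a$ & $O(\sqrt a)$ (Theorem~\ref{thm:general})\\
$\CS_{lat,s=t}(a)$ & at most $an$ & $a$ & $O(\log a)$ (Theorem~\ref{thm:general})\\
\bottomrule
\end{tabular}
\end{table}

The costs used by $\TA$ send a car back to its starting point after the first drop-off. To avoid this return trip, a cost has to depend on both requests of a car, which leads to a three-index assignment problem. We relax that problem so that it becomes a bipartite matching problem. In the relaxation a request may be used twice, once in first and once in second position. Each such duplicate is linked to an unused request by a chain of cars, and we can substitute the unused request for either occurrence. The two choices give two algorithms. One loses least when the optimal routes drop off the customers in the order of pick-up, and the other when they drop them off in the opposite order. Together with $\MA$ they yield the ratio $3/2$.

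For $\CS_{lat}(a)$ we first ignore the capacities and then move requests between cars, in such a way that each car takes over requests from at most three starting points. Three ingredients here come from earlier work. Treating a request as a point of a product metric, and analysing this by monotone subsequences, is due to Gupta et al.~\cite{GHNR10}; see also Zhao and Xiao~\cite{ZX26}. Routing in phases of doubling length goes back to Blum et al.~\cite{BCC94}. Lowering degrees in a tree by letting siblings adopt one another is familiar from bounded-degree spanning trees~\cite{FKKRY97}. The constants in Theorem~\ref{thm:general} are large, so it improves on the ratio $a$ only for large $a$.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Let $D$ be the set of cars and $R$ the set of requests. We write $w(x_1,\dots,x_m)=\sum_{h<m}w(x_h,x_{h+1})$ for the length of a walk, and $\ell_i=w(s_i,t_i)$ for the length of request $i$. For all $i,j\in R$ let
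\begin{equation}\label{eq:sigma}
\sigma_{ij}=2\ell_i+w(t_i,s_j)+\ell_j .
\end{equation}
For $i\ne j$, this is the total latency of a car that starts at $s_i$ and completes $i$ before it picks up $j$. The least total latency of a car that starts by picking up $i$ at $s_i$ and serves $i$ and $j$ is
\begin{equation}\label{eq:mu}
\mu_{ij}=\min\bigl\{\sigma_{ij},\ \ 2w(s_i,s_j,t_i)+w(t_i,t_j),\ \ 2w(s_i,s_j,t_j)+w(t_j,t_i)\bigr\}.
\end{equation}
We also put $\mu_{ii}=2\ell_i$. For all $i,j\in R$,
\begin{equation}\label{eq:mulower}
\mu_{ij}\ \ge\ \ell_i+w(s_i,s_j)+\ell_j .
\end{equation}
For $i=j$ this is an equality. For $i\neq j$ it holds because $i$ cannot arrive before time $\ell_i$, and $j$ cannot arrive before time $w(s_i,s_j)+\ell_j$.

The latency of car $k$ with requests $i\ne j$ is
\begin{equation}\label{eq:wait}
\wait(k,\{i,j\})=\min\{2w(d_k,s_i)+\mu_{ij},\ 2w(d_k,s_j)+\mu_{ji}\}.
\end{equation}
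An \emph{allocation} $M$ gives two requests to each car and uses each request once. Its latency $\wait(M)$ is the sum of the values~\eqref{eq:wait}. We fix an optimal allocation $M^*$ and write it as a set of triples $(k,i,j)$, where $i$ is the request that car $k$ picks up first. Thus
\begin{equation}\label{eq:opt}
\wait(M^*)=\sum_{(k,i,j)\in M^*}\bigl(2w(d_k,s_i)+\mu_{ij}\bigr).
\end{equation}

In $\CS_{lat}(a)$ we have $a\ge 2$ and $|R|\le an$. A solution gives each car at most $a$ requests, together with a walk from its starting point that visits $s_i$ before $t_i$ for each of them. All these customers may be on board together. We write $\OPT$ for the least possible sum of drop-off times. We may assume $a\le|R|$, since a larger capacity cannot be used.

\medskip\noindent
\textbf{Results used.} A minimum weight perfect matching in a graph with $O(n)$ vertices can be computed in time $O(n^3)$~\cite{Gab90}. For $\CS_{lat}(a)$ we need two more facts. The first is the theorem of Erd\H{o}s and Szekeres~\cite{ES35}: every sequence of $m$ distinct numbers has a monotone subsequence of length at least $\sqrt m$.

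The second concerns the \emph{multi-depot repairman problem}. Its input is a metric space, a set of clients, and a number of repairmen, each with a given starting point. Each repairman follows a path, every client must lie on some path, and the sum of the times at which the clients are first visited is to be minimized.

\begin{theorem}[Chekuri and Kumar~\cite{CK04}]\label{thm:ck}
There is an absolute constant $\beta$ for which the multi-depot repairman problem has a polynomial-time $\beta$-approximation algorithm.
\end{theorem}

Post and Swamy~\cite{PS15} achieve $\beta=8.497$. We allow distinct points at distance zero. This is harmless: after scaling the distances to integers, one can add a sufficiently small positive number to every distance between distinct points, at an arbitrarily small loss in $\beta$.

\medskip\noindent
\textbf{Paper Outline.} Section~\ref{sec:alg} describes the algorithms and bounds their outputs. Section~\ref{sec:approx} derives the ratios, and Section~\ref{sec:concl} lists open questions. One case analysis is deferred to Appendix~\ref{app:pair}.

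\section{Algorithms}\label{sec:alg}

For $\CS_{lat}$ we use three algorithms: the match and assign algorithm $\MA$, the follower repair algorithm $\FR$, and the lead repair algorithm $\LR$. The combined algorithm $\CA^+$ runs all three and returns an allocation of least latency. We use the name of an algorithm also for its output. The algorithm for $\CS_{lat}(a)$ is given in Section~\ref{sec:rr}.

\subsection{The match and assign algorithm}

This is the algorithm $\MA(2,\mu)$ of Luo and Spieksma~\cite{LS20}. It computes a minimum weight perfect matching $M_1$ on $R$ for the weights $(\mu_{ij}+\mu_{ji})/2$. It then assigns the pairs of $M_1$ to the cars so that the total latency is minimum. The following bound is a consequence of Lemmas~1 and~2 of~\cite{LS20}; we include a short proof.

\begin{lemma}\label{lem:ma}
$\displaystyle \wait(\MA)\le\sum_{(k,i,j)\in M^*}\Bigl(2w(d_k,s_i)+w(s_i,s_j)+\frac{\mu_{ij}+\mu_{ji}}2\Bigr).$
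\end{lemma}

\begin{proof}
Let $k^*(i)$ be the car that serves $i$ in $M^*$. Assign one half of each pair $\{i,j\}\in M_1$ to $k^*(i)$ and the other half to $k^*(j)$. Every car receives two halves, so this is a fractional perfect matching between pairs and cars. Its cost is at least that of an optimal integral one. By~\eqref{eq:wait},
\[
\wait(\MA)\le\sum_{i\in R}w(d_{k^*(i)},s_i)+\sum_{\{i,j\}\in M_1}\frac{\mu_{ij}+\mu_{ji}}2 .
\]
The last sum does not decrease if we replace $M_1$ by the pairs of $M^*$. Finally, use $w(d_k,s_j)\le w(d_k,s_i)+w(s_i,s_j)$ for each $(k,i,j)\in M^*$.
\end{proof}

\subsection{Plans and their chains}

A \emph{plan} gives each car $k$ a triple of requests $(i_k,j_k,r_k)$, called its \emph{lead}, its \emph{follower} and its \emph{reserve}, such that
\begin{description}
\item[(P1)] the $n$ leads are pairwise distinct;
\item[(P2)] the $n$ followers and the $n$ reserves together list every request exactly once.
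\end{description}
The cases $i_k=j_k$ and $i_k=r_k$ are allowed. Given real-valued functions $A,B,C$, the \emph{weight} of the plan is
\[
\sum_{k\in D}\bigl(A(k,i_k)+B(i_k,j_k)+C(k,r_k)\bigr).
\]

\begin{lemma}\label{lem:plan}
A plan of minimum weight can be found in time $O(n^3)$.
\end{lemma}

\begin{proof}
Build a bipartite graph. One side has vertices $\gamma(k)$ and $\delta(k)$ for $k\in D$, and $i^{\rm out}$ for $i\in R$. The other side has vertices $i^{\rm in}$ and $i^{\rm end}$ for $i\in R$. For all $k\in D$ and $i,j,r\in R$ there are edges
\[
\gamma(k)\,i^{\rm in},\qquad i^{\rm out}j^{\rm end},\qquad \delta(k)\,r^{\rm end},\qquad i^{\rm out}i^{\rm in},
\]
of weights $A(k,i)$, $B(i,j)$, $C(k,r)$ and $0$, respectively. Consider a perfect matching. The partners of $\gamma(k)$ and $\delta(k)$ define $i_k$ and $r_k$. If $i$ is not a lead, then $i^{\rm in}$ must be matched to $i^{\rm out}$. If $i=i_k$, then $i^{\rm out}$ must be matched to some $j^{\rm end}$, which defines $j_k$. Conditions (P1) and (P2) hold because each vertex $i^{\rm in}$ and $i^{\rm end}$ is covered once. Conversely, each plan gives a perfect matching in this way, with the same weight. The graph has $8n$ vertices.
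\end{proof}

Given a plan, draw an arc from car $k$ to car $k'$ whenever $r_k=i_{k'}$. By (P1) and (P2), all in-degrees and out-degrees are at most one. The components are therefore directed cycles, possibly loops, and directed paths, possibly single vertices. We call the paths \emph{chains}. For a chain $P$, let $x_P$ be the lead of its first car and $z_P$ the reserve of its last car.

\begin{lemma}\label{lem:chains}
For every plan the following hold, where $P$ ranges over the chains.
\begin{enumerate}
\item[(a)] The requests $x_P$ are distinct, and they are exactly the followers that are also leads. The requests $z_P$ are distinct, and they are exactly the reserves that are not leads.
\item[(b)] $\sum_P w(s_{x_P},s_{z_P})\le\sum_{k\in D}\bigl(w(d_k,s_{i_k})+w(d_k,s_{r_k})\bigr)$.
\item[(c)] $\sum_P(\ell_{z_P}-\ell_{x_P})=\sum_{k\in D}(\ell_{r_k}-\ell_{i_k})$.
\end{enumerate}
\end{lemma}

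\begin{proof}
A car starts a chain if and only if its lead is not a reserve, which by (P2) means that its lead is a follower. A car ends a chain if and only if its reserve is not a lead. This gives (a).

For the cars $k$ of a chain $P$, the walks $s_{i_k},d_k,s_{r_k}$ join up into one walk from $s_{x_P}$ to $s_{z_P}$. So (b) follows from the triangle inequality.

The sum of $\ell_{r_k}-\ell_{i_k}$ telescopes to $\ell_{z_P}-\ell_{x_P}$ on a chain $P$, and to zero on a cycle. This gives (c).
\end{proof}

Thus the list of all leads and followers contains each $x_P$ twice, misses each $z_P$, and contains every other request once. The next two algorithms remove these defects.

\subsection{The follower repair algorithm}

In this algorithm every car keeps its lead, and $z_P$ replaces $x_P$ in its role as a follower.

\begin{algorithm}[ht]
\caption{Follower repair ($\FR$)}
\begin{algorithmic}[1]
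\STATE Find a plan of minimum weight for
\[A(k,i)=3w(d_k,s_i)-\ell_i,\qquad B(i,j)=\sigma_{ij},\qquad C(k,r)=w(d_k,s_r)+\ell_r.\]
\STATE For each car $k$, put $j'_k=z_P$ if $j_k=x_P$ for a chain $P$, and $j'_k=j_k$ otherwise.
\STATE Give car $k$ the requests $i_k$ and $j'_k$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:fr}
$\FR$ is an allocation, and
$\displaystyle \wait(\FR)\le\sum_{(k,i,j)\in M^*}\bigl(4w(d_k,s_i)+\sigma_{ij}\bigr).$
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:chains}(a) and (P2), the requests $j'_k$ list each request that is not a lead exactly once. Hence $\FR$ is an allocation. By~\eqref{eq:sigma} and the triangle inequality, $\sigma_{iz}\le\sigma_{ix}+w(s_x,s_z)+\ell_z-\ell_x$ for all $i,x,z\in R$. Each $x_P$ is the follower of exactly one car, so
\begin{align*}
\wait(\FR)&\le\sum_{k}\bigl(2w(d_k,s_{i_k})+\sigma_{i_kj'_k}\bigr)\\
&\le\sum_k\bigl(2w(d_k,s_{i_k})+\sigma_{i_kj_k}\bigr)+\sum_P\bigl(w(s_{x_P},s_{z_P})+\ell_{z_P}-\ell_{x_P}\bigr)\\
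&\le\sum_k\bigl(3w(d_k,s_{i_k})-\ell_{i_k}+\sigma_{i_kj_k}+w(d_k,s_{r_k})+\ell_{r_k}\bigr).
\end{align*}
The last step uses Lemma~\ref{lem:chains}(b) and (c), and the last expression is the weight of the computed plan.

Now give car $k$ the triple $(i,j,i)$ for each $(k,i,j)\in M^*$. This is a plan, and car $k$ contributes $4w(d_k,s_i)+\sigma_{ij}$ to its weight. The computed plan weighs no more.
\end{proof}

\subsection{The lead repair algorithm}

In this algorithm $z_P$ replaces $x_P$ in its role as a lead, and the cars are shifted along the chain. Every lead then keeps its follower unless it is replaced. Such pairs can share the ride, so the weight uses $\mu$ in place of $\sigma$.

\begin{algorithm}[ht]
\caption{Lead repair ($\LR$)}
\begin{algorithmic}[1]
\STATE Find a plan of minimum weight for
\[A(k,i)=w(d_k,s_i)-3\ell_i,\qquad B(i,j)=\mu_{ij}+2\ell_j,\qquad C(k,r)=3w(d_k,s_r)+3\ell_r.\]
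\STATE If car $k$ is last on a chain, let $\pi(k)$ be the first car of that chain. Otherwise let $\pi(k)$ be the car with $i_{\pi(k)}=r_k$.
\STATE Give car $k$ the requests $r_k$ and $j_{\pi(k)}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:lr}
$\LR$ is an allocation, and
$\displaystyle \wait(\LR)\le\sum_{(k,i,j)\in M^*}\bigl(4w(d_k,s_i)+\mu_{ij}+2\min\{\ell_i,\ell_j\}\bigr).$
\end{lemma}

\begin{proof}
The map $\pi$ is a permutation of $D$, so $\LR$ is an allocation by (P2).

If $k$ is not last on a chain, then $r_k=i_{\pi(k)}$, and the latency of $k$ is at most
\begin{equation}\label{eq:base}
2w(d_k,s_{r_k})+\mu_{i_{\pi(k)}j_{\pi(k)}}.
\end{equation}
Suppose that $k$ is last on the chain $P$. Write $z=z_P=r_k$, $x=x_P=i_{\pi(k)}$ and $j=j_{\pi(k)}$. The latency of $k$ is at most $2w(d_k,s_z)+\sigma_{zj}$. We bound $w(t_z,s_j)$ by $w(t_z,s_z,s_x,s_j)$ and then apply~\eqref{eq:mulower}, which is also valid when $x=j$. This gives
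\begin{align*}
\sigma_{zj}&\le 3\ell_z+w(s_x,s_z)+w(s_x,s_j)+\ell_j\\
&\le\mu_{xj}+w(s_x,s_z)+3(\ell_z-\ell_x)+2\ell_x .
\end{align*}
So the latency of $k$ exceeds~\eqref{eq:base} by at most $w(s_x,s_z)+3(\ell_z-\ell_x)+2\ell_x$.

The $x_P$ are distinct followers, so $\sum_P\ell_{x_P}\le\sum_k\ell_{j_k}$. Summing over the cars and using Lemma~\ref{lem:chains}(b) and (c), we obtain
\begin{align*}
\wait(\LR)&\le\sum_k\bigl(2w(d_k,s_{r_k})+\mu_{i_kj_k}\bigr)+\sum_P\bigl(w(s_{x_P},s_{z_P})+3(\ell_{z_P}-\ell_{x_P})+2\ell_{x_P}\bigr)\\
&\le\sum_k\bigl(w(d_k,s_{i_k})-3\ell_{i_k}+\mu_{i_kj_k}+2\ell_{j_k}+3w(d_k,s_{r_k})+3\ell_{r_k}\bigr).
\end{align*}
This is the weight of the computed plan.

It remains to exhibit a plan of small weight. Let $(k,i,j)\in M^*$. If $\ell_j\le\ell_i$, give car $k$ the triple $(i,j,i)$, which contributes $4w(d_k,s_i)+\mu_{ij}+2\ell_j$. Otherwise give it the triple $(j,j,i)$. As $\mu_{jj}=2\ell_j$, this contributes
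\begin{align*}
w(d_k,s_j)+\ell_j+3w(d_k,s_i)+3\ell_i
&\le4w(d_k,s_i)+w(s_i,s_j)+\ell_j+3\ell_i\\
&\le4w(d_k,s_i)+\mu_{ij}+2\ell_i ,
\end{align*}
by~\eqref{eq:mulower}. In both cases the lead of $k$ lies in $\{i,j\}$, its follower is $j$ and its reserve is $i$. Hence (P1) and (P2) hold, and the lemma follows.
\end{proof}

\subsection{The route and rebalance algorithm}\label{sec:rr}

We turn to $\CS_{lat}(a)$. Put $\rho=1$ if $s_i=t_i$ for all $i$, and $\rho=\lceil2\sqrt a\,\rceil$ otherwise. On pairs of locations we use the metric
\[
\hat w\bigl((x,y),(x',y')\bigr)=w(x,x')+w(y,y').
\]
The \emph{auxiliary instance} of the multi-depot repairman problem has a client at $(s_i,t_i)$ for each request $i$, and $\rho$ repairmen at $(d_v,d_v)$ for each car $v$.

Let $N_v$, $v\in D$, be non-negative integers with $\sum_vN_v\le an$. A \emph{transport} for these numbers is a non-negative integer matrix $y=(y_{kv})_{k,v\in D}$ with row sums $\sum_vy_{kv}\le a$ and column sums $\sum_ky_{kv}=N_v$. Its cost is $c(y)=\sum_{k,v}y_{kv}\,w(d_k,d_v)$.

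\begin{algorithm}[ht]
\caption{Route and rebalance ($\RR$)}
\begin{algorithmic}[1]
\STATE Apply Theorem~\ref{thm:ck} to the auxiliary instance. Let $\lambda_i$ be the time at which client $i$ is first visited. Let the \emph{home} $h(i)$ be the car to which the visiting repairman belongs.
\STATE For $N_v=|\{i:h(i)=v\}|$, compute the transport $y'$ of Lemma~\ref{lem:sparse}.
\STATE Distribute the requests so that car $k$ gets $y'_{kv}$ of those with home $v$. Let $k(i)$ be the car that gets request $i$.
\STATE Route the cars as in Lemma~\ref{lem:route}.
\end{algorithmic}
\end{algorithm}

In a cheapest transport, one car may collect a few requests from each of many overloaded homes. The next lemma avoids this by letting the cars at those homes help one another.

\begin{lemma}\label{lem:sparse}
Let $c^*$ be the minimum cost of a transport. In polynomial time one can find a transport $y'$ with at most three non-zero entries in each row and with $c(y')\le2(1+\log_2a)\,c^*$.
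\end{lemma}

\begin{proof}
We first show that some cheapest transport has $y_{vv}=\min\{a,N_v\}$ for all $v$. Suppose that $y_{vv}$ is smaller. Then $y_{kv}>0$ for some $k\ne v$. If row $v$ has sum less than $a$, move one unit from $y_{kv}$ to $y_{vv}$. Otherwise $y_{vu}>0$ for some $u\ne v$; then decrease $y_{kv}$ and $y_{vu}$ by one, and increase $y_{vv}$ and $y_{ku}$ by one. In both cases the trace grows and, by the triangle inequality, the cost does not. Repeating this step proves the claim.

Fix the diagonal accordingly. Call a car $k$ \emph{light} if $N_k<a$ and \emph{heavy} if $N_k>a$. What remains is a transportation problem from the light cars, with supplies $a-N_k$, to the heavy cars, with demands $N_v-a$. A basic optimal solution is integral and its support is a forest. We obtain a transport $y$ of cost $c^*$ whose positive off-diagonal entries form a bipartite forest between light and heavy cars. Root every tree of this forest arbitrarily.

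Let $k$ be a light car with children $v_1,\dots,v_m$, where $m\ge1$, numbered by non-decreasing distance from $d_k$. Put $b_j=y_{kv_j}\ge1$. Then $m\le\sum_jb_j\le a$. Arrange the indices as a binary heap, and define the subtree sums
\[
S_j=b_j+S_{2j}+S_{2j+1}\quad(j\le m),\qquad S_j=0\quad(j>m).
\]
Change the following entries:
\begin{align*}
y'_{kv_1}&=S_1,\\
y'_{kv_j}&=0\quad\text{and}\quad y'_{v_{\lfloor j/2\rfloor}v_j}=S_j &&(2\le j\le m),\\
y'_{v_jv_j}&=a-S_{2j}-S_{2j+1} &&(1\le j\le m).
\end{align*}
These entries are non-negative, because $S_{2j}+S_{2j+1}\le S_1\le a$. The sums of row $k$ and of the rows $v_j$ are unchanged. In column $v_j$ the affected entries had sum $b_j+a$, and now have sum $S_j+a-S_{2j}-S_{2j+1}=b_j+a$.

Do this for every light car that has children, and keep all other entries. A heavy car has at most one parent, so these modifications concern disjoint sets of entries, and $y'$ is a transport. The row of a light car is supported on the car itself, its parent and its first child. The row of a heavy car is supported on the car itself and at most two of its siblings. Any other row has only its diagonal entry.

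To bound the cost, consider again the light car $k$. By the order of the children, the entry of value $S_j$ costs at most $2w(d_k,d_{v_j})$ per unit. The term $b_j$ occurs in $S_j,S_{\lfloor j/2\rfloor},\dots,S_1$, that is, in at most $1+\log_2a$ subtree sums. All their indices are at most $j$, so each occurrence costs at most $2b_j\,w(d_k,d_{v_j})$. The entry $y_{kv_j}$ contributed $b_j\,w(d_k,d_{v_j})$ to $c(y)$, and the bound follows.
\end{proof}

\begin{lemma}\label{lem:route}
Let $\theta_i=w(d_{k(i)},d_{h(i)})+\rho\lambda_i$. In polynomial time one can find routes on which every request $i$ is dropped off by time $48\,\theta_i$.
\end{lemma}

\begin{proof}
Fix a car $k$. A request of $k$ with $\theta_i=0$ has both locations at distance zero from $d_k$ and is served at time zero. For an integer $m$, \emph{phase} $m$ consists of the requests of $k$ with $2^{m-1}<\theta_i\le2^m$. The car handles the non-empty phases in increasing order, and starts and ends each of them at $d_k$.

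For each home $v$ that occurs in phase $m$, the car drives to $d_v$, which takes time at most $2^m$. It then considers the $\rho$ repairmen of $v$ one at a time. Let $i_1,\dots,i_q$ be the requests of this phase that are first visited by the current repairman, in his order. If $q\ge1$, the car drives
\[
d_v,\ s_{i_1},\dots,s_{i_q},\ d_v,\ t_{i_1},\dots,t_{i_q},\ d_v .
\]
By the triangle inequality and the definition of $\hat w$, this takes time at most
\[
2\bigl(w(d_v,s_{i_1},\dots,s_{i_q})+w(d_v,t_{i_1},\dots,t_{i_q})\bigr)\le2\lambda_{i_q}\le2\cdot2^m/\rho .
\]
After the last repairman the car returns to $d_k$. One home thus takes time at most $4\cdot2^m$. By Lemma~\ref{lem:sparse} the requests of $k$ have at most three homes, so phase $m$ takes time at most $12\cdot2^m$. It ends by time $\sum_{m'\le m}12\cdot2^{m'}=24\cdot2^m$, which is less than $48\,\theta_i$ for each of its requests.
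\end{proof}

\section{Approximation results}\label{sec:approx}

\subsection{Approximation results for $\CS_{lat}$}

We add the bounds for $\MA$, $\FR$ and $\LR$ with coefficients $2$, $1$ and $1$. The terms that do not involve the cars are controlled by the following inequality, which is proved in Appendix~\ref{app:pair}.

\begin{lemma}\label{lem:pair}
For any two distinct requests $i$ and $j$,
\[
2w(s_i,s_j)+\mu_{ji}+\sigma_{ij}+2\min\{\ell_i,\ell_j\}\le4\mu_{ij}.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
$\CA^+$ is a $3/2$-approximation algorithm for $\CS_{lat}$, and it runs in time $O(n^3)$. There is an instance on which, for some way of breaking ties, $\wait(\CA^+)=\frac32\wait(M^*)$.
\end{theorem}

\begin{proof}
The algorithm solves four perfect matching problems on $O(n)$ vertices, which gives the running time. By Lemmas~\ref{lem:ma}, \ref{lem:fr} and~\ref{lem:lr},
\begin{align*}
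4\,\wait(\CA^+)&\le2\,\wait(\MA)+\wait(\FR)+\wait(\LR)\\
&\le\sum_{(k,i,j)\in M^*}\Bigl(12w(d_k,s_i)+2\mu_{ij}+2w(s_i,s_j)+\mu_{ji}+\sigma_{ij}+2\min\{\ell_i,\ell_j\}\Bigr)\\
&\le\sum_{(k,i,j)\in M^*}\bigl(12w(d_k,s_i)+6\mu_{ij}\bigr)\qquad\text{(by Lemma~\ref{lem:pair})}\\
&=6\,\wait(M^*)\qquad\text{(by~\eqref{eq:opt}).}
\end{align*}

For the last statement we place on the real line the instance that Luo and Spieksma use for $\CS_{lat,s=t}$. Let $t_i=s_i$ for all $i$, and let
\begin{gather*}
d_1=-2,\qquad d_2=2,\qquad d_3=d_4=100,\\
s_1=s_2=0,\qquad s_3=-2,\qquad s_4=2,\qquad s_5=s_6=99,\qquad s_7=s_8=101 .
\end{gather*}
The distances from the requests to their nearest cars sum to $8$. Giving the pairs $\{3,1\}$, $\{4,2\}$, $\{5,6\}$, $\{7,8\}$ to cars $1,2,3,4$ attains this bound, so $\wait(M^*)=8$.

The pairs $\{1,2\},\{3,4\},\{5,6\},\{7,8\}$ form a minimum weight perfect matching, of weight $4$. With this matching, $\wait(\MA)=4+4+2+2=12$.

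Consider the plan that gives cars $1,2,3,4$ the triples $(3,1,3)$, $(4,2,4)$, $(5,5,7)$, $(6,6,8)$. It has weight $12$ both in $\FR$ and in $\LR$. No plan has smaller weight. Indeed, in either algorithm car $k$ contributes at least $w(d_k,s_{j_k})+w(d_k,s_{r_k})$ plus twice the distance from $d_k$ to a nearest request, and these terms sum to at least $8+4$. Both repairs turn this plan into the pairs $\{3,1\}$, $\{4,2\}$, $\{5,7\}$, $\{6,8\}$ for cars $1,2,3,4$. Their latency is $2+2+4+4=12$.
\end{proof}

\noindent\textbf{Remark.} The latency of a route with two requests lies between its length and twice its length. Hence the output of $\CA^+$ is also within a factor $3$ of the optimum of $\CS_{sum}$. In the two-criteria terminology of~\cite{LS20}, $\CA^+$ is a $(3,3/2)$-approximation algorithm.

\subsection{Approximation results for $\CS_{lat}(a)$}

We first show that $\rho$ repairmen together can imitate one car, losing only a constant factor.

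\begin{lemma}\label{lem:aux}
The auxiliary instance has a solution of value at most $16\,\OPT$.
\end{lemma}

\begin{proof}
Fix an optimal solution of $\CS_{lat}(a)$ and a car $k$, and let $T_i$ be the drop-off time of request $i$. A request of $k$ with $T_i=0$ gives a client at distance zero from $(d_k,d_k)$, and we visit it at time zero. For an integer $m$, let $R_m$ be the set of requests of $k$ with $2^{m-1}<T_i\le2^m$. All their pick-ups and drop-offs occur within the first $2^m$ time units of the route of $k$.

Call a subset of $R_m$ \emph{monotone} if its drop-off order equals its pick-up order or the reverse of that order. We claim that $R_m$ splits into at most $\rho$ monotone sets. If $s_i=t_i$ for all $i$, we may assume that every request is dropped off as soon as it is picked up, and then $R_m$ itself is monotone. In general, the Erd\H{o}s--Szekeres theorem lets us remove a monotone set of size at least $\sqrt q$ from any $q\ge 1$ remaining requests. Since $\sqrt{q-\sqrt q}\le\sqrt q-\frac12$, nothing remains after at most $2\sqrt{|R_m|}\le\rho$ removals.

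For a monotone set, consider the closed walk from $(d_k,d_k)$ that visits its clients in pick-up order. In each coordinate, this is a closed walk from $d_k$ through points on the first $2^m$ time units of the route of $k$, taken in forward or in backward order. Each coordinate therefore contributes at most $2\cdot2^m$, and the walk has $\hat w$-length at most $4\cdot2^m$.

For each $m$, give the monotone sets of $R_m$ to different repairmen of $k$. Each repairman performs his closed walks in increasing order of $m$. A client $i\in R_m$ is then visited by time $\sum_{m'\le m}4\cdot2^{m'}=8\cdot2^m<16\,T_i$. Summing over all requests of all cars proves the lemma.
\end{proof}

\begin{theorem}\label{thm:general}
For $a\ge2$ and $|R|\le an$, $\RR$ is a polynomial-time $O(\sqrt a)$-approximation algorithm for $\CS_{lat}(a)$. If $s_i=t_i$ for all $i$, its ratio is $O(\log a)$.
\end{theorem}

\begin{proof}
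Every car receives at most $a$ requests, because $y'$ is a transport. All steps take polynomial time. Let $\Lambda=\sum_i\lambda_i$. By Theorem~\ref{thm:ck} and Lemma~\ref{lem:aux}, $\Lambda\le16\beta\,\OPT$.

Let $k^*(i)$ be the car that serves $i$ in an optimal solution. The numbers $|\{i:k^*(i)=k,\ h(i)=v\}|$ form a transport. Moreover, $w(d_{k^*(i)},s_i)$ is at most the drop-off time of $i$ in that solution, and $w(s_i,d_{h(i)})\le\lambda_i$. Hence
\[
c^*\le\sum_{i\in R}w(d_{k^*(i)},d_{h(i)})\le\OPT+\Lambda .
\]
By Lemmas~\ref{lem:route} and~\ref{lem:sparse}, the total latency of $\RR$ is at most
\[
48\sum_{i\in R}\theta_i=48\bigl(c(y')+\rho\Lambda\bigr)\le48\Bigl(2(1+\log_2a)(1+16\beta)+16\beta\rho\Bigr)\OPT .
\]
The ratio is thus $O(\rho+\log a)$, and both claims follow from the choice of $\rho$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have lowered the approximation ratio for $\CS_{lat}$ from $5/3$ to $3/2$, and the ratio for $a$ requests per car from $a$ to $O(\sqrt a)$. We have not changed the ratios for total travel time, nor the ratio $3/2$ for $\CS_{lat,s=t}$. Three questions remain.

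\begin{description}
\item[Ratios below $3/2$.] The instance in Theorem~\ref{thm:main} limits only $\CA^+$. Any better ratio for $\CS_{lat}$ would also be an improvement for $\CS_{lat,s=t}$.
\item[Spare cars.] Theorem~\ref{thm:general} allows $|R|<an$, whereas Theorem~\ref{thm:main} needs $|R|=2n$. We do not know whether the ratio $3/2$ can be achieved when $|R|<2n$.
\item[Different speeds.] The algorithm $\TA$ extends to cars of different speeds~\cite{LS20}. Our proofs move requests from one car to another and rely on equal speeds.
\end{description}

\begin{thebibliography}{99}

\bibitem{BZ18}
X.~Bei and S.~Zhang.
Algorithms for trip-vehicle assignment in ride-sharing.
In \emph{Proc.\ AAAI}, 2018.

\bibitem{BCC94}
A.~Blum, P.~Chalasani, D.~Coppersmith, B.~Pulleyblank, P.~Raghavan, and M.~Sudan.
The minimum latency problem.
In \emph{Proc.\ STOC}, 1994.

\bibitem{CK04}
C.~Chekuri and A.~Kumar.
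Maximum coverage problem with group budget constraints and applications.
In \emph{Proc.\ APPROX}, 2004.

\bibitem{DGKPS18}
A.~Das, S.~Gollapudi, A.~Kim, D.~Panigrahi, and C.~Swamy.
Minimizing latency in online ride and delivery services.
In \emph{Proc.\ WWW}, 2018. arXiv:1802.02744.

\bibitem{ES35}
P.~Erd\H{o}s and G.~Szekeres.
A combinatorial problem in geometry.
\emph{Compositio Mathematica}, 2:463--470, 1935.

\bibitem{FKKRY97}
S.~P. Fekete, S.~Khuller, M.~Klemmstein, B.~Raghavachari, and N.~Young.
A network-flow technique for finding low-weight bounded-degree spanning trees.
\emph{Journal of Algorithms}, 24(2):310--324, 1997.

\bibitem{Gab90}
H.~N. Gabow.
Data structures for weighted matching and nearest common ancestors with linking.
In \emph{Proc.\ SODA}, pages 434--443, 1990.

\bibitem{GPSW12}
D.~Goossens, S.~Polyakovskiy, F.~C.~R. Spieksma, and G.~J. Woeginger.
Between a rock and a hard place: the two-to-one assignment problem.
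\emph{Mathematical Methods of Operations Research}, 76(2):223--237, 2012.

\bibitem{GHNR10}
A.~Gupta, M.~Hajiaghayi, V.~Nagarajan, and R.~Ravi.
Dial a ride from $k$-forest.
\emph{ACM Transactions on Algorithms}, 6(2), 2010. arXiv:0707.0648.

\bibitem{LADG22}
K.~Luo, C.~Agarwal, S.~Das, and X.~Guo.
The multi-vehicle ride-sharing problem.
In \emph{Proc.\ WSDM}, 2022.

\bibitem{LS20}
K.~Luo and F.~C.~R. Spieksma.
Approximation algorithms for car-sharing problems.
arXiv:2007.03057, 2020.

\bibitem{LS22}
K.~Luo and F.~C.~R. Spieksma.
Minimizing travel time and latency in multi-capacity ride-sharing problems.
\emph{Algorithms}, 15(2):30, 2022.

\bibitem{PS15}
I.~Post and C.~Swamy.
Linear-programming based approximation algorithms for multi-vehicle minimum latency problems.
In \emph{Proc.\ SODA}, 2015. arXiv:1411.4573.

\bibitem{ZX26}
J.~Zhao and M.~Xiao.
Improved approximations for dial-a-ride problems.
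arXiv:2601.21652, 2026.

\bibitem{ZXS26}
J.~Zhao, M.~Xiao, and Y.~Su.
Improved algorithms for trip-vehicle assignment in ride-sharing.
\emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 40(43):36556--36563, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

Take a route that attains the minimum in~\eqref{eq:mu}, and let $p,q,r$ be the lengths of its three legs, in order. In each case we bound the four terms on the left-hand side of the lemma, estimating distances along this route by the triangle inequality.

\medskip\noindent
\emph{Case 1: the route is $s_i,t_i,s_j,t_j$.} Here $\ell_i=p$, $\ell_j=r$ and $\mu_{ij}=2p+q+r$. We have
\begin{align*}
2w(s_i,s_j)&\le2p+2q,\\
\mu_{ji}\le\sigma_{ji}&\le2r+(p+q+r)+p=2p+q+3r,\\
\sigma_{ij}&=2p+q+r,\\
2\min\{\ell_i,\ell_j\}&\le2p .
\end{align*}
The right-hand sides add up to $8p+4q+4r=4\mu_{ij}$.

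\medskip\noindent
\emph{Case 2: the route is $s_i,s_j,t_i,t_j$.} Here $\ell_i\le p+q$, $\ell_j\le q+r$ and $\mu_{ij}=2p+2q+r$. We have
\begin{align*}
2w(s_i,s_j)&=2p,\\
\mu_{ji}\le2w(s_j,s_i,t_i)+w(t_i,t_j)&\le4p+2q+r,\\
\sigma_{ij}&\le2(p+q)+q+(q+r)=2p+4q+r,\\
2\min\{\ell_i,\ell_j\}&\le2q+2r .
\end{align*}
The right-hand sides add up to $8p+8q+4r=4\mu_{ij}$.

\medskip\noindent
\emph{Case 3: the route is $s_i,s_j,t_j,t_i$.} Here $\ell_i\le p+q+r$, $\ell_j=q$ and $\mu_{ij}=2p+2q+r$. We have
\begin{align*}
2w(s_i,s_j)&=2p,\\
\mu_{ji}\le2w(s_j,s_i,t_j)+w(t_j,t_i)&\le4p+2q+r,\\
\sigma_{ij}&\le2(p+q+r)+(q+r)+q=2p+4q+3r,\\
2\min\{\ell_i,\ell_j\}&\le2q .
\end{align*}
The right-hand sides add up to $8p+8q+4r=4\mu_{ij}$. \hfill$\square$

\end{document}
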